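\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\comp}{comp}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{The Price of Pruning a Random Forest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a random forest (RF) can overpay for features when its prediction budget is met by pruning. A feature is paid for once per example, so one would like to drop it on those examples where few trees ask for it. A pruned tree, however, cannot see what the other trees ask for. We compare the best pruning with rules that choose the acquired features example by example. For trees of depth $d$ on uniform bits, the worst-case cost ratio is $(4/3)^{d+o(d)}$. For general features it is $2^{d+o(d)}$. Neither upper bound depends on the number of trees. We then show that agreement among the trees does not remove the gap. Using LDPC codes, we build a forest on uniform bits in which every tree has error $2^{-\Omega(d)}$ and, on almost every example, almost all trees stay within one set of $d$ features. Yet every pruning that noticeably beats the constant classifier acquires $2^{\Omega(d)}$ features on average, even if subtrees may be raised.
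\end{abstract}

\section{Introduction}
When features are expensive to measure or compute, the cost of running a random forest (RF) \cite{breiman} is dominated by the distinct features that its trees request. Nan, Wang and Saligrama \cite{nws16} reduce this cost by pruning all trees jointly. Their algorithm \textsc{BudgetPrune} optimizes the tradeoff between average tree error and feature cost over all prunings. They explain its savings as follows. On a given example, a feature used by only a few trees is paid for in full and hardly affects the vote, so a good pruning should leave each feature either heavily used or unused.

We ask whether such a pruning has to exist. Whether a feature is heavily used depends on the whole example. A node, in contrast, is kept or removed for all the examples that reach it, and one surviving node is enough to incur the charge. A rule that watches all the trees at prediction time has no such restriction. We call the worst-case ratio between the two costs the \emph{price of pruning}. It is a property of the space of prunings, so better optimization cannot reduce it.

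\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Features & Cost of a per-example rule & Cost of the best pruning\\
\midrule
Arbitrary, or independent categorical & $B$ & $2^{d+o(d)}B$\\
Uniform bits & $B$ & $(4/3)^{d+o(d)}B$\\
Uniform bits, unit costs, raising allowed & at most $d$ & $2^{\Theta(d)}$\\
\bottomrule
\end{tabular}
\caption{Worst cases over forests of depth $d$. Each row has an upper and a lower bound.}\label{table}
\end{table}

\noindent Our findings, summarized in Table~\ref{table}, are the following.\\
({\bf i}) Pruning can imitate any per-example rule, at a price independent of the number of trees and features.\\
({\bf ii}) For uniform bits, the price grows by a factor of exactly $4/3$ per level, up to subexponential terms. The upper bound comes from a maximal inequality for subcubes and holds for each feature separately.\\
({\bf iii}) The price stays exponential in the case that looks most favorable: independent bits, nearly perfect trees, and nearly unanimous feature requests. Allowing the pruner to remove interior nodes does not help.

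\medskip\noindent
\textbf{Related Work:} Feature costs enter the construction of RFs in \cite{nws15} and their pruning in \cite{nws16}. The guarantee of \cite{nws16} is optimality among prunings. Other work saves resources without pruning nodes. Kalman and Moscovich \cite{km} run trees one at a time and stop optimally. Blanc, Lange and Tan \cite{blt} make constructive the fact that an average of depth-$d$ trees can be approximated to squared error $\epsilon$ with $O(d/\epsilon)$ queries. Closest to our benchmark is the empirical study of Yan \cite{yan}, in which the trees vote on the next feature to acquire. We know of no earlier upper or lower bound comparing such rules with optimal pruning.

Our upper bound estimates the union of the subcubes in which a set is dense. In harmonic analysis such ratios are called Tauberian constants \cite{hp}. On the hypercube, spherical means satisfy a dimension-free maximal inequality \cite{hks}, whereas for subcubes we find exponential growth and determine its base. The proof uses the familiar scheme of tensorizing a two-point inequality \cite{bonami}.

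Our main lower bound needs trees that read different bits and still agree on a long random string. For product sources with full support such agreement is impossible \cite{gk,bm}, and we get around this by reading adaptively. We borrow three tools: expanding LDPC codes \cite{gallager,ss}, the clustering of their approximate solutions, used for instance in \cite{abn}, and the matrix encoding of steganography \cite{westfeld}.

\section{Prediction with Shared Features}
An example has features $x=(x_1,\dots,x_K)$, with costs $c_k>0$, and a label $Y\in\{0,1\}$. A forest consists of $T$ binary trees of depth at most $d$. Each internal node $h$ splits on one feature $k(h)$, and $R_h$ is the set of examples that reach $h$. We ignore nodes of probability zero. Probabilities are over the example and, where relevant, an independent uniformly chosen tree $t$.

\medskip\noindent
{\bf Prunings:} A pruning is a set $P$ of retained internal nodes that is closed under taking ancestors. As in \cite{nws16}, each feature is charged once:
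\[
\cost(P)=\sum_k c_k\Pr\Big[x\in\bigcup_{h\in P:\,k(h)=k}R_h\Big].
\]
Its \emph{completion} $\comp(P)$ is the probability that $x$ reaches its original leaf in tree $t$.

Each tree outputs the conditional probability $p_t$ of $Y=1$ at its leaf. The \emph{tree error} $\err(P)$ is the average error of the classifiers $1[p_t\ge1/2]$. The \emph{vote error} is the error of $1[\frac1T\sum_tp_t\ge1/2]$. These are the population versions of the training criterion and the prediction rule of \cite{nws16}. If the unpruned forest has tree error $\err_0$, then
\begin{equation}\label{eq:err}
\err(P)\le \err_0+1-\comp(P).
\end{equation}

\noindent
{\bf Per-example rules:} A \emph{rule} assigns a set $W(x)$ of acquired features to each example. Every tree descends until it needs a feature outside $W(x)$. We put $\cost(W)=\E\sum_{k\in W(x)}c_k$, assumed positive, and let $\comp(W)$ be the probability that tree $t$ reaches its leaf. A rule is \emph{sequential} if each of its decisions depends only on the values already acquired.

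For a class of feature distributions and $\epsilon\in(0,1)$, the \emph{price of pruning} $\Lambda(d,\epsilon)$ is the infimum of the numbers $\Lambda$ with the following property. For every distribution in the class, every forest of depth at most $d$, all costs and every rule $W$, some pruning $P$ satisfies
\[
\comp(P)\ge\comp(W)-\epsilon,\qquad \cost(P)\le\Lambda\cost(W).
\]
A general rule may look at features without paying for them. This gains it at most a factor $d/\epsilon$, by a version of the heavy-query argument of \cite{ir}.

\begin{proposition}\label{prop:seq}
For every rule $W$ there is a sequential rule with completion at least $\comp(W)-\epsilon$ and cost at most $(d/\epsilon)\cost(W)$.
\end{proposition}
\begin{proof}
Let $\theta=\epsilon/\cost(W)$. Advance all trees as far as possible, and acquire feature $k$ whenever at least a fraction $\theta c_k$ of them are waiting for it. A tree waits at most $d$ times, so the cost is at most $d/\theta$. At termination, any unfinished tree that $W$ completes is waiting for a feature in $W(x)$. Such trees form a fraction at most $\theta\sum_{k\in W(x)}c_k$, whose mean is $\epsilon$.
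\end{proof}

\noindent
{\bf Addressed labels:} All our lower bounds use labels of one form. The features consist of a part $X$ and a collection of pairs of uniform bits, independent of each other and of $X$. The label is the AND of one pair, selected by a function of $X$. The constant classifier $0$ then has error $1/4$.

\begin{lemma}\label{lem:blind}
For an addressed label and any forest, let $\pi$ be the probability that tree $t$ tests a bit of the selected pair. Both the tree error and the vote error are at least $1/4-4\pi$.
\end{lemma}
\begin{proof}
Condition on $t$, on $X$ and on all the other pairs. This determines whether the tree tests the selected pair. If it does not, its leaf is determined and $Y$ still has mean $1/4$. Hence
\[
\E|p_t-1/4|=\E[(Y-1/4)\sgn(p_t-1/4)]\le\pi .
\]
By convexity, the average of the $p_t$ also has mean distance at most $\pi$ from $1/4$. Markov's inequality shows that either classifier outputs $1$ with probability at most $4\pi$.
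\end{proof}

\section{The Price of Pruning}
In this section we find the exponential growth rate of $\Lambda$. To imitate a rule $W$, we keep a node $h$ when $W$ acquires $k(h)$ on a noticeable fraction of $R_h$. For uniform bits, $R_h$ is a subcube of codimension at most $d$. We therefore need to bound the union of all such subcubes in which a given set is dense.

\begin{lemma}\label{lem:max}
Let $r\ge1$, $p=r+1$ and $\gamma=\frac43(1+\frac1{2r})$. For $f:\{0,1\}^K\to[0,\infty)$ define
\[
\mathcal Mf(y)=\max_{I\subseteq[K]}\gamma^{-|I|}\big(\E[f(x)\mid x_I=y_I]\big)^p .
\]
Under the uniform distribution, $\E\,\mathcal Mf\le\E f^p$.
\end{lemma}
\begin{proof}
For numbers $f_0,f_1\ge0$, put $g=(f_0+f_1)/2$ and $h_b=\max\{\gamma^{-1/p}f_b,\,g\}$. We first show that
\begin{equation}\label{eq:two}
h_0^p+h_1^p\le f_0^p+f_1^p .
\end{equation}
By symmetry and scaling, take $f_1=1$ and $f_0=u\in[0,1]$. Then $h_0=g$. If $h_1=g$ too, \eqref{eq:two} is convexity. Otherwise we need $g^p-u^p\le1-1/\gamma$.

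Let $\rho=2^{1/r}$. The derivative of $g^p-u^p$ in $u$ is $p(g^r/2-u^r)$. So the maximum is attained at $u=1/(2\rho-1)$, where it equals $(2\rho-1)^{-r}$. Since $1-1/\rho\le(\ln2)/r$, Bernoulli's inequality gives
\[
(2\rho-1)^r=4\big(1-(1-1/\rho)^2\big)^r\ge4\Big(1-\frac1{2r^2}\Big)^r\ge4-\frac2r .
\]
Finally, $\frac r{4r-2}\le\frac{r+2}{4r+2}=1-1/\gamma$ for $r\ge1$. This proves \eqref{eq:two}.

Now induct on $K$, the case $K=0$ being an identity. Let $f_0,f_1$ be the restrictions of $f$ in the last coordinate, and define $g,h_0,h_1$ pointwise as above. Separating the sets $I$ according to whether they contain $K$,
\[
\mathcal Mf(y',b)=\max\{\gamma^{-1}\mathcal Mf_b(y'),\,\mathcal Mg(y')\}\le\mathcal Mh_b(y').
\]
Thus $\E\,\mathcal Mf\le\frac12\E(h_0^p+h_1^p)\le\E f^p$.
\end{proof}

For lower bounds we must control every choice of retained nodes. Symmetry does this.

\begin{lemma}\label{lem:orbit}
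Let a finite group act on a finite set with the uniform measure and permute an indexed family of subsets transitively. Any fraction $\rho$ of the family covers at least a fraction $\rho$ of the union of the family.
\end{lemma}
\begin{proof}
Apply a uniform group element to the subfamily. This preserves the measure of its union. Each member of the family belongs to the image with probability $\rho$. So each point of the full union is covered with probability at least $\rho$.
\end{proof}

\begin{theorem}\label{thm:price}
Fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] For independent uniform bits, $\Lambda(d,\epsilon)=(4/3)^{d+o(d)}$. For every $d\ge1$,
\begin{equation}\label{eq:upper}
\Lambda(d,\epsilon)\le(4/3)^d\,(d/\epsilon)^2\,e^{\sqrt{2d\ln(d/\epsilon)}} .
\end{equation}
\item[(b)] For arbitrary distributions, $\Lambda(d,\epsilon)\le2^d/\epsilon$. For independent categorical features with splits on subsets of values, $\Lambda(d,\epsilon)=\Omega(2^d/d)$.
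\end{enumerate}
Both lower bounds hold with unit costs and sequential rules of completion $1-o(1)$. The forests have error zero, and the same cost ratios are forced, up to constants, on every pruning with tree error or vote error at most $1/5$.
\end{theorem}

\begin{proof}
\emph{Upper bound in (a).} Let $\eta=\epsilon/d$ and $E_k=\{x:k\in W(x)\}$. Call a node $h$ dense if $\Pr[E_{k(h)}\mid R_h]\ge\eta$. Retain $h$ when it and all its ancestors are dense.

If $W$ completes a path and this pruning does not, the path contains a node $h$ that is not dense although $x\in E_{k(h)}$. In each tree this has probability at most $\eta\sum_h\Pr[R_h]\le\eta d=\epsilon$, where the sum runs over internal nodes.

If the pruning uses feature $k$ on $y$, then $\mathcal M1_{E_k}(y)\ge\gamma^{-d}\eta^p$. By Lemma~\ref{lem:max} and Markov's inequality, this has probability at most
\[
(4/3)^d\,e^{d/(2r)}\,\eta^{-r-1}\Pr[E_k].
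\]
Take $r=\lceil\sqrt{d/(2\ln(1/\eta))}\,\rceil$, multiply by $c_k$ and sum over $k$ to obtain \eqref{eq:upper}.

\emph{Upper bound in (b).} Let $\phi_k$ be the fraction of trees that contain feature $k$, so that $\sum_k\phi_k\le2^d$. Put $\theta=\epsilon/\cost(W)$ and $J=\{k:\phi_k\ge\theta c_k\}$. Cut each path at its first feature outside $J$. The cost is at most $\sum_{k\in J}c_k\le2^d/\theta$. The completion lost relative to $W$ is at most $\E\sum_{k\in W(x)\setminus J}\phi_k\le\epsilon$.

\emph{Lower bound in (a).} Let $s=\lfloor d/3\rfloor-1$. The features are a string $z\in\{0,1\}^{5s}$, a \emph{toll bit} $u_\sigma$ for each $\sigma\in\{0,1\}^{5s}$, and one pair whose AND is the label. There is a tree for each set $I\subseteq[5s]$ of size $3s$ and each guess of the bits outside $I$. It reads $z_I$ and completes it by its guess to a string $\sigma$. It then tests $u_\sigma$ and, in both branches, the pair.

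Consider the rule that acquires $z$, the pair, and every $u_\sigma$ with $\sigma$ within distance $s+\sqrt{s\ln s}$ of $z$. For a random tree, the distance from $\sigma$ to $z$ is $\mathrm{Bin}(2s,1/2)$. By Hoeffding's inequality the completion is at least $1-1/s$. The cost is $\binom{5s}{s}2^{o(s)}$.

Let a pruning retain a fraction $\rho_\sigma$ of the nodes that test $u_\sigma$. The regions of these nodes are the subcubes $\{z:z_I=\sigma_I\}$, one for each $I$. Coordinate permutations centered at $\sigma$ act transitively on them, and their union is the ball of radius $2s$ about $\sigma$. Lemma~\ref{lem:orbit} gives
\[
\cost(P)\ge\bar\rho\binom{5s}{2s},\qquad\bar\rho=2^{-5s}\sum_\sigma\rho_\sigma .
\]
All toll nodes are equally likely and each original path contains one. So $\bar\rho$ is the probability that tree $t$ tests its toll bit. In particular $\bar\rho\ge\comp(P)$. By Lemma~\ref{lem:blind}, also $\bar\rho\ge1/80$ if either error is at most $1/5$. In both cases of interest $\bar\rho$ is bounded below, and Stirling's formula gives
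\[
\binom{5s}{2s}\Big/\binom{5s}{s}=\Big(\frac{4^4}{2^2\,3^3}\Big)^{s+o(s)}=(4/3)^{3s+o(s)} .
\]

\emph{Lower bound in (b).} Replace $z$ by $s=d-3$ independent features, each uniform on $\{0,1\}\times[d^2]$. For $i,j\in[d^2]$, consider the split that sends each value to the side named by its first coordinate, except that $(0,i)$ and $(1,j)$ change sides. There is a tree for each choice of one such split per feature. It records the sides as $\sigma\in\{0,1\}^s$, tests a toll bit $u_\sigma$, and then tests the pair.

The rule acquires the $s$ features, the toll bit named by their first coordinates, and the pair. Its cost is $d$ and its completion is at least $1-1/d$. For each $\sigma$, the regions of the nodes testing $u_\sigma$ cover the whole space. Permuting values within each half of each feature acts transitively on them. Lemma~\ref{lem:orbit} gives $\cost(P)\ge\bar\rho\,2^s$, where $\bar\rho$ is again the probability of testing the toll bit, and we conclude as before.
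\end{proof}

\noindent
{\bf Consequence for \textsc{BudgetPrune}:} Let $\Lambda$ be the applicable upper bound of Theorem~\ref{thm:price}. By \eqref{eq:err}, for every rule $W$ and every tradeoff parameter $\lambda\ge0$,
\[
\min_P\{\err(P)+\lambda\cost(P)\}\le\err_0+1-\comp(W)+\epsilon+\lambda\Lambda\cost(W).
\]
This compares the population optimum of the objective in \cite{nws16} with a benchmark outside the class of prunings.

\section{A Forest That Agrees and Cannot Be Pruned}
The forest in Theorem~\ref{thm:price}(a) has two weaknesses. Its trees seldom request the same toll bit, so even the rule has exponential cost. Also, the toll bits are irrelevant to the label. They could be removed by \emph{subtree raising} \cite{quinlan}, which replaces the subtree at a node by the subtree at one of its children.

Call a forest an \emph{edit} of another if it arises by pruning and raising, in any order, with leaf probabilities recomputed. One might hope that accurate trees on independent bits that nearly always request the same few features have a cheap edit. They need not.

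\begin{theorem}\label{thm:agree}
There is a constant $c>0$ such that for all large $d$ there is a forest of $2^{O(d)}$ trees of depth at most $d$, on uniform bits of unit cost and with $\Pr[Y=1]=1/4$, with the following properties.
\begin{enumerate}
\item[(a)] Every tree has error at most $2^{-cd}$. A sequential rule that acquires at most $d$ features has completion at least $1-2^{-cd}$.
\item[(b)] Every edit whose tree error or vote error is at most $1/4-2^{-cd}$ has cost at least $2^{cd}$.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. The label is addressed, and each tree computes the address while leaving some bits unread. Random values of those bits almost never change the address. Specially chosen values change it while leaving the example almost typical. So a leaf that is correct on nearly all of its region still triggers a useless acquisition on typical examples of other addresses.

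The starting point is that a majority bit can be estimated with small constant error while enough of its inputs stay unread to reverse it. A tree estimates a long vector $\tau$ in this way. The address records a noisy syndrome of $\tau$ under an LDPC code, together with the cluster of approximate solutions that contains $\tau$. The cluster absorbs the estimation errors. The main step is to design the noise so that every tree computes the noisy syndrome \emph{exactly}, while the unread bits can still move $\tau$ by almost an entire codeword. Different trees use different codewords. A random audit prevents raising from disturbing this structure.

A routine junta argument shows that the order of the exponent in (b) is the largest possible.

\begin{proposition}\label{prop:raise}
Let $\epsilon\in(0,1)$. Every forest of depth $d$ on independent features of unit cost has an edit with cost at most $d2^d/\epsilon^2$ and tree error at most $\err_0+\epsilon$.
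\end{proposition}
\begin{proof}
If $T\le\epsilon^{-2}$, keep the forest. Otherwise let $f$ be the average of the trees' $0/1$ predictions, so that $\err_0=\E|Y-f|$. With $\phi_k$ as before, put $J=\{k:\phi_k\ge\epsilon^2/d\}$. Then $|J|\le d2^d/\epsilon^2$.

Let $q_k(x)\le\phi_k$ be the fraction of trees that test feature $k$ on $x$, so $\sum_kq_k(x)\le d$. The Efron--Stein inequality \cite{blm} bounds a variance by half the sum of the mean squared changes caused by resampling single coordinates. Resampling $x_k$ changes $f$ by at most $q_k(x)$. Hence
\[
\E\Var(f\mid x_J)\le\tfrac12\sum_{k\notin J}\E q_k^2\le\epsilon^2/2 .
\]
For each tree independently, draw values for the features outside $J$ and raise the children that these values select. Given $x$, the new average $f'$ has mean $\E[f\mid x_J]$ and variance at most $1/(4T)$. So some draw has $\E(f-f')^2\le\epsilon^2$, and thus $\E|Y-f'|\le\err_0+\epsilon$. Recomputing the leaves cannot increase the tree error.
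\end{proof}

\subsection{Discussion \& Concluding Comments}
({\bf i}) \textsc{What pruning lacks}. Joint optimization coordinates the trees during training, but it gives them no way to coordinate on a test example. The waiting rule of Proposition~\ref{prop:seq} supplies this and replaces an exponential price by $d/\epsilon$.\\
({\bf ii}) \textsc{Scope}. Our lower bounds concern worst-case forests. We do not claim that standard training produces them, and the constant $c$ is very small. As in \cite{nws16}, all trees keep equal weight and the vote is thresholded at $1/2$. In Theorem~\ref{thm:agree}, discarding all trees but one costs at most $d$. Selecting trees can therefore be exponentially better than any editing of nodes.\\
({\bf iii}) \textsc{Open constants}. Splitting at medians transfers our lower bounds for bits to independent continuous features with threshold splits. The base of the price there lies between $4/3$ and $2$. We determine neither this base nor the best exponent in Theorem~\ref{thm:agree}.

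\section{Appendix}
We prove Theorem~\ref{thm:agree}. Let $N$ be a large multiple of $16$. Bits and bit vectors are added over $\F_2$, and $|\cdot|$ applied to a vector is its Hamming weight. An event is \emph{negligible} if its probability is $2^{-\Omega(N)}$.

\subsection{A Code and Its Clusters}
Put $\alpha=2^{-12}$. We include the standard proof of the expansion property that we need \cite{gallager,ss}.

\begin{lemma}\label{lem:code}
There is an $(N/2)\times N$ binary matrix $H$ with $8$ ones per column and $16$ per row such that $|Hu|\ge|u|$ whenever $|u|\le\alpha N$.
\end{lemma}
\begin{proof}
Take as rows the parts of $8$ independent uniform partitions of $[N]$ into parts of size $16$. Fix a set of size $1\le s\le\alpha N$ and expose its $8s$ placements one at a time. Each lands in a part that already contains an element of the set with conditional probability at most $15s/(N-s)\le16s/N$. If this happens fewer than $3s$ times, at least $2s$ rows meet the set exactly once. The probability that it happens at least $3s$ times for some set is at most
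\[
\sum_{1\le s\le\alpha N}(eN/s)^s\,2^{8s}(16s/N)^{3s}\le\sum_{s\ge1}(e/16)^s<1.\qedhere
\]
\end{proof}

Let $\mathcal C=\ker H$. It has at least $2^{N/2}$ elements, and its nonzero elements have weight greater than $\alpha N$. We call the rows of $H$ \emph{checks} and write $i\sim j$ if $H_{ji}=1$.

For $a\in\F_2^{N/2}$, let $Z_a=\{\tau:|H\tau+a|\le\alpha N/4\}$. By Lemma~\ref{lem:code}, two points of $Z_a$ are at distance either at most $\alpha N/2$ or greater than $\alpha N$. So being within distance $\alpha N/2$ is an equivalence relation on $Z_a$. Write $[\tau]_a$ for the class of $\tau$, called its \emph{cluster}. Put $[\tau]_a=\bot$ if $\tau\notin Z_a$.

\subsection{A Noisy Syndrome}
Let $Q$ be a power of two, fixed below. A \emph{state} $v$ assigns a bit string $v_g$ to each of $3N/2$ \emph{registers} $g$:
\begin{itemize}
\item Code register $i\in[N]$ holds a bit $\tau_i$ and, for every $j\sim i$ and $s\in[Q]$, a string $z_{ij}(s)$ of $20$ bits. Put $e_{ij}(s)=1$ if this string is zero, and $e_{ij}(s)=0$ otherwise.
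\item Check register $j$ holds a pointer $s_j\in[Q]$, written with $\log_2Q$ bits.
\end{itemize}
The registers \emph{of check $j$} are its check register and the $16$ code registers $i\sim j$. Two registers are \emph{neighbors} if they belong to a common check. Each has at most $129$ neighbors, counting itself. Define
\[
a_j(v)=\sum_{i\sim j}\big(\tau_i+e_{ij}(s_j)\big).
\]
For uniform $v$, the coordinates of $H\tau+a(v)$ are independent, and each is $1$ with probability at most $2^{-16}$. By the Chernoff bound, outside a negligible event,
\begin{equation}\label{eq:noise}
|H\tau+a(v)|\le\alpha N/8 .
\end{equation}

Given $w\in\mathcal C$ and an ordering $\omega_j$ of $[Q]$ for each check, we define a state $v'=\Psi_{w,\omega}(v)$. For each $j$, let $s'_j$ be the first index in the order $\omega_j$ with
\begin{equation}\label{eq:match}
e_{ij}(s'_j)=e_{ij}(s_j)+w_i\qquad\text{for all }i\sim j .
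\end{equation}
If there is none, call $j$ \emph{stuck} and put $s'_j=s_j$. To obtain $v'$, replace $\tau$ by $\tau+w$, replace each $s_j$ by $s'_j$, and exchange $z_{ij}(s_j)$ with $z_{ij}(s'_j)$ for all $i\sim j$. For fixed $w$ and $\omega$, the value $v'_g$ depends only on the values of the neighbors of $g$.

\begin{lemma}\label{lem:swap}
Fix $w\in\mathcal C$.
\begin{enumerate}
\item[(a)] If $j$ is not stuck, $a_j$ is unchanged when any subset of the registers is switched from $v$ to $v'$.
\item[(b)] If $v$ and $\omega$ are independent and uniform, then $v'$ is uniform.
\item[(c)] For uniform $v$, the checks are stuck independently, each with probability at most $(1-2^{-320})^{Q-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $s\in\{s_j,s'_j\}$ and $i\sim j$. Switching register $i$ adds $w_i$ to $\tau_i$ and, by \eqref{eq:match}, also to $e_{ij}(s)$. So $\tau_i+e_{ij}(s)$ is unchanged. Switching the pointer adds $\sum_{i\sim j}w_i=0$ to $a_j$.

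(b) The vector $\tau+w$ is uniform. The data $((z_{ij})_{i\sim j},s_j,\omega_j)$ of different checks are independent of each other and of $\tau$, so consider one check. The construction commutes with relabeling $[Q]$. Hence the law of the new tables and pointer is invariant under the symmetric group of $[Q]$. They arise from the old ones by a transposition or the identity, so every orbit keeps its probability. These two facts force the uniform law.

(c) Condition on $s_j$ and the entries at $s_j$. Each other index satisfies \eqref{eq:match} independently, with probability at least $(2^{-20})^{16}$. Different checks use disjoint entries.
\end{proof}

\subsection{The Forest}
{\bf Features:} A register $g$ of length $\ell$ is represented by $2^\ell$ \emph{blocks} $(g,\Delta)$, one for each $\Delta\in\F_2^\ell$. Each block consists of $M$ feature bits, with $M$ odd. If $\mu_{g,\Delta}$ is its majority bit, the value of the register is
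\[
v_g=\sum_\Delta\mu_{g,\Delta}\,\Delta .
\]
Reversing the majority of block $(g,\Delta)$ thus adds $\Delta$ to $v_g$. The map $\mu\mapsto v$ is linear and onto, so uniform features give a uniform state. A code register has length $160Q+1$, so the number of blocks satisfies $L\le2^{162Q}N$.

Put $\beta=Q^{-2}$. Each register also has an \emph{audit word} of $2\log_2Q$ feature bits. The register is \emph{audited} if this word is zero, which has probability $\beta$. Let $X\in\{0,1\}^n$ consist of all blocks and audit words. Its \emph{address} is
\[
\ad(X)=\big(a(v),\ [\tau]_{a(v)},\ \text{all audit words},\ \text{all block bits of the audited registers}\big).
\]
We add a pair of feature bits for every tuple of this format. The label is the AND of the pair at $\ad(X)$.

\medskip\noindent
{\bf Constants:} Let $\mathcal D$ be the family of sets of at most $1290\beta N$ blocks. For large $Q$,
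\[
\log_2|\mathcal D|\le1290\beta N\log_2\frac{eL}{1290\beta N}=O(N/Q),
\]
with an absolute implied constant. Fix $Q$ so large that
\begin{equation}\label{eq:Q}
|\mathcal D|\le2^{N/4},\qquad\beta\le\alpha/64,\qquad(1-2^{-320})^{Q-1}\le\beta .
\end{equation}

Each tree will designate $m=2\lfloor M^{2/3}\rfloor$ positions of every block as \emph{hidden}. Let $S$ be the number of ones minus the number of zeros in a block, and let $S_0$ be the same quantity for its hidden positions. The block is \emph{sound} if $|S_0|<|S|\le m/3$. A sound block has two properties:
\begin{itemize}
\item The majority of its visible bits is its true majority, since $S-S_0$ has the sign of $S$.
\item Its hidden bits can be rewritten to turn $S$ into $-S$. Indeed, the required hidden sum $S_0-2S$ is even and has absolute value at most $m$.
\end{itemize}
As $M\to\infty$, the ratio $S/\sqrt M$ tends to a standard normal variable, $S_0/\sqrt M$ tends to zero in probability, and $m/\sqrt M\to\infty$. So a block is sound with probability tending to one. Fix $M$ so that the failure probability is at most $\beta2^{-162Q}/2$. For any choice of hidden positions, the event that more than $\beta N$ blocks are unsound is then negligible.

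Both $Q$ and $M$ are absolute constants, so $n$ is proportional to $N$. Given $d$, take the largest admissible $N$ with $n+2\le d$. Then $N=\Theta(d)$.

\medskip\noindent
{\bf Trees:} There is one tree for each triple $t=(w,\omega,U)$, where $w\in\mathcal C$, $\omega$ is a family of orderings, and $U$ specifies the hidden positions in every block. This gives $2^{O(N)}$ trees. Tree $t$ works in five phases.
\begin{enumerate}
\item Read all visible bits. Estimate each majority by the visible majority, and let $\tilde v$ be the resulting state, with code vector $\tilde\tau$. Put $\Delta_g=\tilde v_g+\Psi_{w,\omega}(\tilde v)_g$, and call block $(g,\Delta_g)$ \emph{reserved}.
\item Read the hidden bits of all unreserved blocks. Call a register \emph{spoiled} if the estimate for one of its unreserved blocks turns out to be wrong.
\item Read all audit words.
\item Finish reading each register that is audited, or belongs to a check that is stuck for $\tilde v$, or has a spoiled neighbor.
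\item Compute $a=a(v)$ as explained below. Form the address with $[\tilde\tau]_a$ in place of $[\tau]_a$, and read the pair at that address.
\end{enumerate}
No bit is read twice on a path, so the depth is at most $n+2\le d$.

To compute $a_j(v)$, suppose first that $j$ is stuck for $\tilde v$ or has a spoiled register. Then all its registers have been read completely. Otherwise each of its registers satisfies $v_g\in\{\tilde v_g,\tilde v_g+\Delta_g\}$, because only the reserved block can have been misjudged. Lemma~\ref{lem:swap}(a), applied to $\tilde v$, then gives $a_j(v)=a_j(\tilde v)$.

\subsection{Proof of Theorem~\ref{thm:agree}(a)}
Fix a tree. Outside a negligible event, \eqref{eq:noise} holds and at most $\beta N$ blocks are unsound. Then $|\tau+\tilde\tau|\le\alpha N/64$. Since the columns of $H$ have weight $8$,
\[
|H\tilde\tau+a|\le\alpha N/8+8\cdot\alpha N/64=\alpha N/4 .
\]
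Thus $\tau$ and $\tilde\tau$ lie in the same cluster. The other components of the address are always computed correctly, so the tree reads the pair that defines $Y$. The rule that acquires $X$ and then the pair at $\ad(X)$ uses $n+2\le d$ features, and it completes the tree on the same event. Part (a) follows for all small enough $c$. \qed

\subsection{Proof of Theorem~\ref{thm:agree}(b)}
Fix an edit. An edited tree can be run on the original one. At each node it either tests the feature, moves to a prescribed child without testing, or stops. Let $A_\sigma\subseteq\{0,1\}^n$ be the set of $X$ on which some edited tree tests a bit of the pair at address $\sigma$. This is well defined, because a run up to its first test in phase 5 depends only on $X$, and phase 5 involves a single pair. We have
\begin{equation}\label{eq:cost}
\cost\ge2^{-n}\sum_\sigma|A_\sigma| .
\end{equation}
Draw $t$ and $X$ independently and uniformly. A \emph{hit} is the event that the edited tree $t$ tests a bit of the pair at $\ad(X)$. Let $\pi$ be its probability. We will turn a typical hit into a point of $A_{\ad(X)}$, and show that no address and point are obtained too often.

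\medskip\noindent
{\bf Reflections:} Independently for each block, choose a \emph{reflection} as follows. If the block is sound, choose uniformly among the rewritings of its hidden bits that negate $S$. Otherwise complement the whole block. For a set $G$ of blocks, let $X^G$ be $X$ with the blocks of $G$ reflected.

Let $v$ be the true state of $X$, put $v'=\Psi_{w,\omega}(v)$, and define
\[
F=\{(g,\,v_g+v'_g):g\text{ a register}\}.
\]
These are the blocks that the tree would reserve if all its estimates were right. Below, $\triangle$ denotes symmetric difference.

\begin{lemma}\label{lem:unif}
Fix a set $D$ of blocks. Conditionally on $w$, the string $X^{F\triangle D}$ is uniform on $\{0,1\}^n$. Its code vector is $\tau+w+\tau_D$, where $\tau_D$ depends only on $D$.
\end{lemma}
\begin{proof}
The majority vector of $X^{F\triangle D}$ is $\mu+1_F+1_D$, and $\mu+1_F$ represents $v'$. The second claim follows by linearity.

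For the first claim, fix $w$. Given $v$ and $\omega$, the set $F$ is fixed and $\mu$ is uniform among the majority vectors that represent $v$. So $\mu+1_F$ is uniform among those that represent $v'$. By Lemma~\ref{lem:swap}(b), $\mu+1_F$ is uniform overall, and so is $\mu+1_F+1_D$. The magnitudes $|S|$ of the block sums are independent of $(\mu,\omega)$ and are preserved by reflection. Hence the vector of block sums has the same law as for a uniform string.

Now condition on $\omega$ and on all block sums of $X$, which fixes $F$. The blocks, together with their hidden sets and reflections, are then independent. The hidden sets are uniform, so the laws of each block and of its reflection are invariant under permuting the $M$ positions. Each block of $X^{F\triangle D}$ is therefore uniform given its sum. The audit words are unchanged and independent of all this.
\end{proof}

\noindent
{\bf Few registers are bad:} Call a register \emph{forged} if, in phase 1 or 2, the edited run passes one of its bits without testing and takes the branch that disagrees with $X$. The set of forged registers is determined by $t$ and the blocks of $X$. It is therefore independent of the audit words.

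On a hit, the address formed along the path equals $\ad(X)$. So the path uses the true audit words and the true bits of all audited registers, and no forged register is audited. The probability of a hit with more than $\beta N$ forged registers is thus at most $(1-\beta)^{\beta N}$.

Call a register \emph{bad} if it is forged, is audited, contains an unsound block, or is the check register of a check that is stuck for $v$. Outside a negligible event, the last three kinds number at most $2\beta N$, $\beta N$ and $\beta N$. This follows from the Chernoff bound, using Lemma~\ref{lem:swap}(c) and \eqref{eq:Q} for the stuck checks. Let $\mathcal E$ be the event that there is a hit, that $\tau\in Z_{a(v)}$, and that at most $5\beta N$ registers are bad. Together with \eqref{eq:noise} we obtain
\begin{equation}\label{eq:E}
\Pr[\mathcal E]\ge\pi-2^{-\Omega(N)},
\end{equation}
where the implied constant does not depend on the edit.

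\medskip\noindent
{\bf Moving the example:} On $\mathcal E$, let $G$ be the set of blocks that are sound in $X$ and whose hidden bits do not occur on the path of the run in the original tree. Reflecting these blocks changes no bit on that path. The edited tree therefore makes the same run on $X^G$, and
\begin{equation}\label{eq:in}
X^G\in A_{\ad(X)} .
\end{equation}

We claim that $F\triangle G\in\mathcal D$. Let $g$ be a register with no bad neighbor. Its neighbors are unforged and all their blocks are sound. Their estimates along the path are therefore their true values, and none of them is spoiled. It follows that the block reserved in $g$ is $(g,v_g+v'_g)$, and that no check containing $g$ is stuck for the estimated state. Also, $g$ is not audited. So phase 4 skips $g$, and the sets $F$ and $G$ agree on $g$.

At most $129\cdot5\beta N$ registers have a bad neighbor. Each contributes at most one block to $F$ and at most one to $G$. Hence $|F\triangle G|\le1290\beta N$, as claimed.

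\medskip\noindent
{\bf Counting:} By \eqref{eq:in} and the claim,
\[
\Pr[\mathcal E]\le\sum_{D\in\mathcal D}\ \sum_\sigma\ \sum_{y\in A_\sigma}\Pr\big[\ad(X)=\sigma,\ X^{F\triangle D}=y\big],
\]
where $\sigma$ ranges over the addresses whose cluster is not $\bot$.

Fix $D$, $\sigma$ and $y$, and let $\tau(y)$ be the code vector of $y$. On the event in the summand, Lemma~\ref{lem:unif} gives $w=\tau+\tau(y)+\tau_D$, and $\tau$ lies in the cluster named by $\sigma$. So $w$ lies in a fixed set of diameter at most $\alpha N/2$. Such a set contains at most one codeword. That codeword is drawn with probability $1/|\mathcal C|$, and given it, $X^{F\triangle D}=y$ has probability $2^{-n}$. Each summand is thus at most $2^{-N/2}2^{-n}$.

By \eqref{eq:Q} and \eqref{eq:cost}, we get $\Pr[\mathcal E]\le2^{-N/4}\cost$. With \eqref{eq:E}, this gives
\[
\cost\ge\big(\pi-2^{-\Omega(N)}\big)\,2^{N/4}.
\]
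If either error is at most $1/4-2^{-cd}$, Lemma~\ref{lem:blind} gives $\pi\ge2^{-cd-2}$. Since $N=\Theta(d)$, for a small enough constant $c$ and all large $d$ the cost is at least $2^{N/4-cd-3}\ge2^{cd}$. \qed

\end{document}
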